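\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Minimax Limits of Bounded Projection Matrix Approximation with Applications to Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded projection matrix approximation (BPMA) fits a similarity matrix by an $n\times n$ projection of rank $K$ with entries in $[\alpha,\beta]$. This paper asks how much such bounds can gain over the spectral method under Gaussian noise, assuming $K\ge16$, $n\ge K^8$, $\alpha\le0$ and $\beta\ge(K+1)/n$. For $\alpha\le-1/n$, we prove a lower bound on the worst-case risk of every estimator at every signal strength. A global solution of BPMA attains it up to an absolute constant when $n\ge K^{2K}$. For all $n\ge K^8$ and $\alpha\le0$, we determine the minimax excess approximation error within a factor $O(\sqrt{\log K})$. Neither rate depends on $\beta$. The risk bounds extend to dense random graphs.
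\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pectral} clustering represents a similarity matrix $A\in\R^{n\times n}$ by the nearest element of $\mathcal P_K$, the set of orthogonal projections of rank $K$. Since the projection that encodes a partition has bounded entries, Zhai, Chen and Sun~\cite{ZCS} proposed the bounded projection matrix approximation (BPMA) problem
\begin{equation}\label{bpma}
\widehat X\in\argmin_{X\in\mathcal F}\|A-X\|_\rF^2,\qquad
\mathcal F=\{X\in\mathcal P_K:\ \alpha\le X_{ij}\le\beta\ \text{for all }i,j\}.
\end{equation}
They relaxed it by a penalty, proved that the limit points of an ADMM iteration are stationary, and observed gains over spectral clustering in experiments. The choice $\alpha=0$ forces disjoint communities, whereas $\alpha<0$ allows them to overlap.

We ask how large the gain can be, for this or any other method. Throughout the paper,
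\begin{equation}\label{standing}
K\ge16,\qquad n\ge K^8,\qquad \alpha\le0,\qquad \beta\ge(K+1)/n .
\end{equation}
The last condition is mild, since $\mathcal F$ is empty when $\beta<K/n$. Put
\[
s=\max\{1,n|\alpha|\},\qquad \epsilon=\min\{1,s/K\}.
\]
Suppose that $A=\theta\sqrt n\,X^*+W$, where $X^*\in\mathcal F$ and $W$ is Gaussian noise. Under the loss $\|\cdot-X^*\|_\rF^2/K$, the spectral method has risk of order $\min\{1,\theta^{-2}\}$. Our results are the following.
\begin{itemize}
\item[1)] If $\alpha\le-1/n$, every estimator has worst-case risk at least a constant times
\begin{equation}\label{psi}
\psi(\theta)=\min\Big\{1,\ \frac1{\theta^2},\ \frac{\sqrt{\epsilon L}}{\theta}\Big\},\qquad L=\log\Big(e+\frac1{\epsilon\theta^2}\Big).
\end{equation}
For such $\alpha$, the constraints therefore gain only a constant factor once $\theta^2\ge1/\epsilon$.
\item[2)] If $n\ge K^{2K}$, BPMA has risk $O(\psi(\theta))$. For these $n$ and every $\alpha\le0$, a small constant risk becomes achievable at $\theta^2\asymp\epsilon\log(e/\epsilon)$. The spectral method needs $\theta^2\asymp1$.
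\item[3)] Let $\E A$ be arbitrary, and measure the excess error over the best approximation of $\E A$ in $\mathcal F$. For every $n\ge K^8$, the minimax excess error is $K\sqrt{n\epsilon_n}$ within a factor $O(\sqrt{\log K})$, where
\begin{equation}\label{epsn}
\epsilon_n=\min\Big\{1,\ \frac{s^2}{K},\ \frac sK\sqrt{1+\frac K{\log n}}\Big\}.
\end{equation}
\end{itemize}
The last formula has an unusual dependence on $n$. For $s\le\sqrt K$, the effective dimension per node, $K\epsilon_n$, equals $s^2$ while $\log n\le K/s^2$. It then decreases, and is of order $s$ once $\log n\ge K$.

The lower bounds cover every algorithm, including ADMM with any tuning. The upper bounds concern global minimizers and make no computational claim.

\subsection{Related Work}

The framework of~\cite{ZCS} was extended to other entrywise penalties in~\cite{ZXWL,LZ}. We know of no earlier minimax rate for $\mathcal F$ with $\alpha<0$. The closest work is that of Cai, Li and Ma~\cite{CLM}, who reduce structured subspace estimation to entropy calculations. They find that nonnegativity of the factor does not change the rate at bounded rank; see also~\cite{MR} for rank one. The effects studied here appear as the rank grows. For disjoint communities, a threshold of order $(\log K)/K$ is already known~\cite{CX,BMNN}, and our threshold reduces to it at $\alpha=0$. The rate~\eqref{psi} has the shape of the Donoho--Johnstone rate for $\ell_1$ balls~\cite{DJ}, although $\mathcal F$ is defined without any sparse factorization.

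The obstacle to an upper bound is that a positive semidefinite matrix with nonnegative entries need not have the form $YY^\top$ with $Y\ge0$~\cite{BS}. We therefore work with arbitrary self-dual cones~\cite{BF}. Lemma~\ref{cone} adapts the martingale comparison of Bizeul and Klartag~\cite[Proposition~3.2]{BK}, which follows work of Eldan and Lehec~\cite{EL}. It is a conic relative of the optimal mean width estimates in~\cite{Biz,PP}, and we claim no novelty for its method. Lemma~\ref{maurey} uses Maurey's sampling argument~\cite{Pis}. The cone in our problem depends on the noise. Lemmas~\ref{kernel} and~\ref{width} bound the cost of this dependence, which is the source of $\log n$ in~\eqref{epsn}.

\section{Bounded Projection Matrix Estimation}

This section defines the two error criteria and rewrites the lower entrywise bound as a condition on inner products.

\subsection{Model and Error Criteria}

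We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The vector $g$ is standard Gaussian, and $G$ is a standard Gaussian matrix with rows $g_1,\dots,g_n$.

We observe $A=M+W$, with $M$ and $W$ symmetric. The entries $W_{ij}$, $i\le j$, are independent centered Gaussians, of variance $1$ off the diagonal and $2$ on it. Recall that $\E\|W\|^2\le Cn$. When $M=\theta\sqrt nX^*$ with $\theta>0$, the \emph{minimax risk} is
\[
R(\theta)=\inf_{\widetilde X}\sup_{X^*\in\mathcal F}\frac1K\,\E\|\widetilde X-X^*\|_\rF^2 ,
\]
where the infimum is over all estimators. The \emph{excess error} of an estimator with values in $\mathcal P_K$ is
\[
\mathcal E(\widetilde X)=\sup_{M=M^\top}\E\Big[\|M-\widetilde X\|_\rF^2-\min_{X\in\mathcal F}\|M-X\|_\rF^2\Big].
\]

We use three standard facts~\cite{Cha,LT}.
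\begin{itemize}
\item[G1)] (Sudakov--Fernique.) If two Gaussian processes have the same mean function and the increments of the first have no larger variances, then its expected supremum is no larger.
\item[G2)] (Sudakov minoration.) If $\E\sup_{y\in B}\langle g,y\rangle\le w$ and $k>0$, then $B$ is covered by at most $e^k$ balls of radius $Cw/\sqrt k$.
\item[G3)] (Concentration.) If $f_1,\dots,f_N$ are $t$-Lipschitz, then $\E\max_jf_j(G)\le\max_j\E f_j(G)+t\sqrt{2\log N}$.
\end{itemize}

\subsection{Acute Matrices}

Call a set of vectors \emph{acute} if all its inner products are nonnegative, and call a matrix acute if its rows form an acute set. Every acute set lies in a self-dual closed convex cone. Indeed, Zorn's lemma extends it to a maximal acute set $\mathcal C$, and maximality gives $\mathcal C=\{y:\langle y,z\rangle\ge0\text{ for all }z\in\mathcal C\}$.

Suppose $s\le K$, set $d=K+1$, and let $\mathcal Y$ consist of the acute $n\times d$ matrices $Y=[\,U,\ \sqrt{s/n}\,\one\,]$ with $U^\top U=I_K$. These satisfy
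\begin{equation}\label{norms}
\|Y\|^2\le2s,\qquad \|Y\|_\rF^2\le2d .
\end{equation}
Each $X=UU^\top\in\mathcal F$ has a lift $Y\in\mathcal Y$. Fix $X^*\in\mathcal F$ with factor $U^*$ and lift $Y^*$, and choose every other factor so that $U^\top U^*$ is symmetric positive semidefinite. If $\sigma_j\in[0,1]$ are its eigenvalues, then
\[
\|Y-Y^*\|_\rF^2=2\sum_j(1-\sigma_j)\le2\sum_j(1-\sigma_j^2)=\|X-X^*\|_\rF^2 .
\]
Also $\E\langle W,X-X'\rangle^2=2\|X-X'\|_\rF^2\le8\|Y-Y'\|_\rF^2$. Hence G1 gives, for every $\kappa\ge0$,
\begin{equation}\label{lift}
\E\sup_{X\in\mathcal F}\big[\langle W,X-X^*\rangle-3\kappa\|X-X^*\|_\rF^2\big]
\le3\,\E\sup_{Y\in\mathcal Y}\big[\langle G,Y-Y^*\rangle-\kappa\|Y-Y^*\|_\rF^2\big].
\end{equation}

\section{Lower Bounds}

The hard instances are networks in which each node has one main community and $r$ secondary ones. We check their feasibility, extract a large separated family, and apply Fano's inequality.

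Fix an integer $1\le r\le K/8$ and $0<\delta\le1$. Put $b=\sqrt{\delta/r}$ and $h=br=\sqrt{\delta r}$. Draw $k$ uniformly from $[K]=\{1,\dots,K\}$, draw a uniform $r$-subset $S$ of $[K]\setminus\{k\}$, and set
\[
w=e_k+b\one_S,\qquad \Sigma=\E ww^\top,\qquad x=\Sigma^{-1/2}w .
\]
The matrix $\Sigma$ is invertible by the computation below. Take $n$ independent copies $(k_i,S_i,w_i,x_i)$. Let $V$ have rows $x_i/\sqrt n$ and let $\Gamma=V^\top V$. With $n'=\lfloor n/2\rfloor$, let $V_1$ consist of the first $n-n'$ rows of $V$. For $c_0=1/400$, consider the conditions
\begin{align}
&\alpha\le-1/n,\qquad \delta r\le c_0s;\label{condA}\\
&\alpha\le-1/n,\qquad \delta r\le c_0s^2,\qquad \delta\sqrt{K\log n}\le c_0s.\label{condB}
\end{align}

\begin{lemma}\label{feasible}
Assume \eqref{condA} or \eqref{condB}. With probability at least $1/2$, we have $\|\Gamma-I\|\le1/(4K)$ and $V_1^\top V_1\succeq I/4$, and the matrix $X=V\Gamma^{-1}V^\top$ belongs to $\mathcal F$ and satisfies $X\one=\one$.
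\end{lemma}

\begin{proof}
We have $\langle w,\one\rangle=1+h$ and $|w|^2=1+\delta$. By symmetry, $\Sigma$ has the eigenvalues
\[
\mu_1=\frac{(1+h)^2}K\ \text{ on }\one,\qquad \mu=\frac{1+\delta-\mu_1}{K-1}\ \text{ on }\one^\perp .
\]
Since $h^2\le K/8$, we have $\mu_1\le1/2$ and $1/(2K)\le\mu\le3/K$. Moreover,
\[
\langle x_i,x_j\rangle=1+\frac{\langle w_i,w_j\rangle-\mu_1}{\mu},\qquad |x_i|^2=K,\qquad
\mu-\frac1K=\frac{K\delta-h^2-2h}{K(K-1)}\ge-\frac hK .
\]
Using $\langle w_i,w_j\rangle\ge b^2|S_i\cap S_j|$, we obtain
\[
\langle x_i,x_j\rangle\ge-6h-2Kb^2\big(r^2/K-|S_i\cap S_j|\big)_+ .
\]
Under \eqref{condA}, the right side is always at least $-6h-2h^2\ge-s/2$. Under \eqref{condB}, note that $|S_i\cap S_j|$ is hypergeometric with mean $r^2/K$ for $i\ne j$. Chernoff's bound applies to this law~\cite{Hoe}, so a shortfall above $3r\sqrt{(\log n)/K}$ has probability at most $n^{-4}$. Outside an event of probability $n^{-2}$, all inner products are then at least $-6h-6\delta\sqrt{K\log n}\ge-s/2$.

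Both $\Gamma$ and $V_1^\top V_1$ have mean squared Frobenius deviation at most $K^2/n$. Their means are $I$ and $(1-n'/n)I$. By Markov's inequality, the two matrix bounds fail with total probability at most $32K^4/n<1/4$.

When none of these failures occurs, $\|\Gamma^{-1}-I\|\le1/(2K)$, so $|nX_{ij}-\langle x_i,x_j\rangle|\le1/2$. Thus $-s\le nX_{ij}\le K+1$, and $X\in\mathcal F$. Finally, $\one$ lies in the range of $V$ because $\langle w_i,\one\rangle$ is a nonzero constant.
\end{proof}

The next lemma selects many such matrices with a common Gram matrix $\Gamma$.

\begin{lemma}\label{packing}
Assume \eqref{condA}, or \eqref{condB}, or $r=\delta=1$. There is a set $\mathcal N\subset\{X\in\mathcal F:X\one=\one\}$ such that
\[
\log|\mathcal N|\ge\frac{nr}{100}\log\frac Kr,\qquad
\|X-X'\|_\rF^2\asymp\delta K\quad\text{for distinct }X,X'\in\mathcal N .
\]
\end{lemma}

\begin{proof}
Suppose that $U,U'$ have orthonormal columns and a common top block $U_1$ with $U_1^\top U_1\succeq I/5$. Then $(U-U')U_1^\top$ is a submatrix of $UU^\top-U'U'^\top$, and therefore
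\begin{equation}\label{anchor}
\tfrac15\|U-U'\|_\rF^2\le\|UU^\top-U'U'^\top\|_\rF^2\le4\|U-U'\|_\rF^2 .
\end{equation}

Assume first \eqref{condA} or \eqref{condB}. By averaging, we can fix $V_1$ and all the $k_i$ so that at least half of the choices of the last $n'$ sets $S_i$ satisfy the conclusions of Lemma~\ref{feasible}. Each entry of $\sum_iw_iw_i^\top$ equals $a_0+a_1b+a_2b^2$ for integers $0\le a_j\le n$. So $\Gamma$ takes at most $(n+1)^{3K^2}$ values. Among the good choices, retain those with the most frequent value.

For two retained choices, let $D=\sum_i|S_i\setminus S_i'|\le n'r$. Since $w_i-w_i'\perp\one$, we have $\|V-V'\|_\rF^2=2b^2D/(n\mu)$. Applying \eqref{anchor} to $U=V\Gamma^{-1/2}$ and $U'=V'\Gamma^{-1/2}$ gives
\[
\|X-X'\|_\rF^2\asymp\frac{\delta KD}{nr}.
\]
A uniform $S_i'$ contains $j$ prescribed elements with probability at most $(r/(K-1))^j$. Hence the fraction of all choices with $D\le n'r/2$ from a given choice is at most
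\[
2^{n'r}\Big(\frac r{K-1}\Big)^{n'r/2}\le\Big(\frac rK\Big)^{n'r/7}.
\]
Greedy selection yields a family with pairwise $D>n'r/2$ and
\[
\log|\mathcal N|\ge\frac{n'r}{7}\log\frac Kr-3K^2\log(n+1)-\log2 .
\]
This suffices by \eqref{standing}.

For $r=\delta=1$ we use partitions instead. Split the nodes into $\ell=\lfloor n/K\rfloor$ blocks of size $K$ and a remainder. Label each block by a permutation of $[K]$, and give the remainder distinct labels. Each community has $\ell$ or $\ell+1$ nodes, and $\ell\ge n/(K+1)$. So the projection onto the community indicators lies in $\mathcal F$ and fixes $\one$.

Vary only the permutations of $\lfloor\ell/2\rfloor$ blocks, which contain $n''\ge n/3$ nodes. By \eqref{anchor}, labelings that differ at $D$ nodes give $\|X-X'\|_\rF^2\asymp KD/n$. A uniform permutation takes $j$ prescribed values with probability at most $(K-j)!/K!\le(e/K)^j$. The fraction of labelings with $D\le n''/2$ from a given one is thus at most $(4e/K)^{n''/2}\le K^{-n/100}$. Greedy selection completes the proof.
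\end{proof}

We can now bound the performance of every estimator.

\begin{theorem}\label{lower}
Assume \eqref{standing}.
\begin{itemize}
\item[(a)] If $\alpha\le-1/n$, then $R(\theta)\ge c\,\psi(\theta)$ for all $\theta>0$.
\item[(b)] If $\theta^2\le c\,\epsilon\log(e/\epsilon)$, then $R(\theta)\ge c$.
\item[(c)] Every estimator with values in $\mathcal P_K$ satisfies $\mathcal E(\widetilde X)\ge cK\sqrt{n\epsilon_n}$.
\end{itemize}
\end{theorem}

\begin{proof}
The Kullback--Leibler divergence between the models with parameters $X$ and $X'$ is $\theta^2n\|X-X'\|_\rF^2/4$. Put $p=r/K$. Whenever Lemma~\ref{packing} applies, Fano's inequality gives an absolute constant $c_1>0$ such that
\begin{equation}\label{fano}
\theta^2\delta\le c_1p\log(1/p)\quad\Longrightarrow\quad R(\theta)\ge c\delta .
\end{equation}

(a) Let $p_0=\min\{1,\theta\sqrt{\epsilon/L}\}$ and $r=\max\{1,\lfloor Kp_0/8\rfloor\}$. Then $p_0/16\le p\le1/8$ and $\log(16/p_0)\ge L/2$. Consequently,
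\[
p\log\frac1p\ge\frac{p_0L}{32}\ge\frac{\theta^2\psi(\theta)}{32},\qquad
\frac sr\ge\min\Big\{1,\frac{\epsilon}{p_0}\Big\}\ge\psi(\theta).
\]
So $\delta=\min\{c_0,c_1/32\}\,\psi(\theta)$ satisfies \eqref{condA} and the premise of \eqref{fano}.

(b) If $\theta^2\le\epsilon\log(e/\epsilon)$, then $\theta\le1$ and $L\ge\frac12\log(e/\epsilon)$, so $\psi(\theta)\ge1/\sqrt2$. Part (a) therefore covers $\alpha\le-1/n$. Otherwise $\epsilon=1/K$, and we use \eqref{fano} with $r=\delta=1$.

(c) For $M=\theta\sqrt nX^*$ and $\widetilde X\in\mathcal P_K$, the bracket in the definition of $\mathcal E$ equals $\theta\sqrt n\|\widetilde X-X^*\|_\rF^2$. Hence $\mathcal E(\widetilde X)\ge\theta\sqrt n\,KR(\theta)$ for every $\theta$.

If $\alpha\le-1/n$, take $r=\lfloor K/8\rfloor$ and $\delta=c_0\epsilon_n/2$. Then \eqref{condA} holds when $\log n\ge K$, and \eqref{condB} holds otherwise. By \eqref{fano},
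\begin{equation}\label{hard}
R(\theta)\ge c\,\epsilon_n\qquad\text{at }\ \theta^2=c_1/\epsilon_n ,
\end{equation}
which proves the claim. If $\alpha>-1/n$, then $\epsilon_n=1/K$, and we use part (b) at $\theta^2=c/K$.
\end{proof}

By orthogonal invariance, the spectral estimator has the same risk at every $X^*\in\mathcal P_K$. Part (a) with $[\alpha,\beta]=[-1,1]$ shows that this risk is at least $c\min\{1,\theta^{-2}\}$.

\section{Upper Bounds}

This section shows that BPMA meets the lower bounds. We treat the risk first and the excess error afterwards. All lemmas assume \eqref{standing} and $s\le K$.

\subsection{Estimation Risk}

We begin with a single cone. A short translation brings a Gaussian vector close to it, whatever its shape.

\begin{lemma}\label{cone}
Let $\mathcal C\subset\R^d$ be a self-dual cone and let $\tau\ge6$. There is $v\in\mathcal C$ with $|v|\le\tau\sqrt d$ and
\[
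\E\dist^2(v-g,\mathcal C)\le d\,e^{-\tau^2/256}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the metric projection onto $\mathcal C$. It is the $1$-Lipschitz gradient of a convex function, so its Jacobian satisfies $0\preceq\nabla P\preceq I$ almost everywhere. By self-duality, Moreau's decomposition reads $x=P(x)-P(-x)$. Differentiating gives $\E\nabla P(g)=I/2$.

For a standard Brownian motion $B_t$ and $t\le1/2$, define
\[
Z_t=\E[P(B_1)\mid B_t]\in\mathcal C,\qquad Q_t=\E[\nabla P(B_1)\mid B_t],\qquad H_t=I/2-Q_t .
\]
Then $dZ_t=Q_t\,dB_t$ and $H_0=0$. With $F=I/2-\nabla P$, we have $dH_t=\sum_kD_k\,dB_t^{(k)}$, where
\[
D_k=(1-t)^{-1/2}\,\E_g\big[g^{(k)}F(B_t+\sqrt{1-t}\,g)\big].
\]
Since $\|F\|\le1/2$, Bessel's inequality gives $\sum_k|D_kz|^2\le|z|^2/(4(1-t))$ for all $z$. Thus $\sum_kD_k^2\preceq I/2$.

For symmetric $H$ and $D$, the second derivative of $\tr e^H$ in direction $D$ is at most $\tr(e^HD^2)$. In an eigenbasis of $H$, this is the inequality $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. It\^o's formula therefore gives $\E\tr e^{aH_t}\le d\,e^{a^2t/4}$ for $a>0$. Let $N_t$ count the eigenvalues of $Q_t$ below $1/4$. Since $N_te^{a/4}\le\tr e^{aH_t}$, the choice $a=1/(2t)$ gives
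\[
\E N_t\le d\,e^{-1/(16t)} .
\]

Put $T=16/\tau^2\le1/2$ and $\Psi(t,x)=\E\dist^2(x+\frac14\sqrt{T-t}\,g,\mathcal C)$. For $t<T$ this function is smooth, with $0\preceq\nabla^2\Psi\preceq2I$ and $\partial_t\Psi=-\frac1{32}\tr\nabla^2\Psi$. As $Z_T\in\mathcal C$, It\^o's formula yields
\begin{align*}
0=\E\Psi(T,Z_T)&=\Psi(0,Z_0)+\frac12\int_0^T\E\big\langle\nabla^2\Psi(t,Z_t),\,Q_t^2-I/16\big\rangle\,dt\\
&\ge\Psi(0,Z_0)-\frac1{16}\int_0^T\E N_t\,dt .
\end{align*}
Hence $\E\dist^2(Z_0+g/\tau,\mathcal C)\le\tau^{-2}d\,e^{-\tau^2/256}$. Take $v=\tau Z_0$, and note that $|Z_0|\le\E|g|\le\sqrt d$.
\end{proof}

We next let the cone vary, provided that few rays suffice to describe each matrix.

\begin{lemma}\label{rays}
Let $md^2\le n$. Let $\mathcal Z$ be a set of $n\times d$ matrices satisfying \eqref{norms}, each within Frobenius distance $1$ of an acute matrix whose rows lie on at most $m$ rays. For fixed $Y^*\in\mathcal Z\cup\{0\}$, $\kappa>0$ and $\tau\ge6$,
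\[
\E\sup_{Y\in\mathcal Z}\big[\langle G,Y-Y^*\rangle-\kappa\|Y-Y^*\|_\rF^2\big]\le C\tau\sqrt{nds}+\frac{nd}{\kappa}\,e^{-\tau^2/256}.
\]
\end{lemma}

\begin{proof}
Among acute $m$-tuples $(\xi_l)$ of unit vectors, choose a maximal $d^{-1/2}$-separated set for the norm $\max_l|\xi_l|$. It has at most $(1+2\sqrt d)^{md}\le e^n$ elements. Extend each element to a self-dual cone.

Moving the rays of an approximating matrix to the nearest chosen tuple changes that matrix by at most $d^{-1/2}(\sqrt{2d}+1)\le2$. So each $Y\in\mathcal Z$ is within distance $3$ of a matrix $V$ whose rows all lie in one of the chosen cones. The supremum belonging to each cone is $2\sqrt{2d}$-Lipschitz in $G$. By G3, we may fix the cone $\mathcal C$ at an additive cost of $4\sqrt{nd}$.

Take $v$ from Lemma~\ref{cone}, and let $P$ project onto $\mathcal C$. Write $G=G_0+\Xi$, where $G_0$ has rows $v-P(v-g_i)$. Then $\E\|\Xi\|_\rF^2\le nd\,e^{-\tau^2/256}$, and the rows of $G_0$ are identically distributed with second moment at most $4d$. Since $\mathcal C$ is acute,
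\[
\langle G_0,Y\rangle\le\langle v,V^\top\one\rangle+3\|G_0\|_\rF\le\tau\sqrt{nd}\,(\sqrt{2s}+3)+3\|G_0\|_\rF .
\]
The remaining terms satisfy
\[
|\E\langle G_0,Y^*\rangle|\le2\sqrt d\,|Y^{*\top}\one|\le2\sqrt{2nds},\qquad
\langle\Xi,Y-Y^*\rangle-\kappa\|Y-Y^*\|_\rF^2\le\|\Xi\|_\rF^2/\kappa .
\]
Taking expectations and adding gives the result.
\end{proof}

For large $n$, every element of $\mathcal Y$ has such a description.

\begin{theorem}\label{upper}
Assume \eqref{standing} and $n\ge K^{2K}$. For all $\theta>0$ and $X^*\in\mathcal F$, a global solution of \eqref{bpma} satisfies
\[
\frac1K\,\E\|\widehat X-X^*\|_\rF^2\le C\psi(\theta).
\]
In particular, $R(\theta)\asymp\psi(\theta)$ if also $\alpha\le-1/n$.
\end{theorem}

\begin{proof}
Let $\Delta=\widehat X-X^*$. Optimality gives $\langle A,\Delta\rangle\ge0$, that is,
\begin{equation}\label{basic}
\theta\sqrt n\,\|\Delta\|_\rF^2\le2\langle W,\Delta\rangle .
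\end{equation}
We have $\|\Delta\|_\rF^2\le2K$ and $\langle W,\Delta\rangle\le\sqrt{2K}\,\|W\|\,\|\Delta\|_\rF$. So the risk is at most $C\min\{1,\theta^{-2}\}$. This step holds for every $n$ and also for the spectral estimator. It settles the case $s>K$.

Let $s\le K$ and $Y\in\mathcal Y$. Among the directions of the nonzero rows of $Y$, choose a maximal $(2d)^{-1/2}$-separated set. Its size is at most $(1+2\sqrt{2d})^d\le d^d$, and $d^{d+2}\le K^{2K}\le n$. Turning each row to the nearest chosen direction moves $Y$ by at most $1$. Thus Lemma~\ref{rays} applies to $\mathcal Y$.

Put $\kappa=\theta\sqrt n/12$. By \eqref{basic}, $3\kappa\,\E\|\Delta\|_\rF^2$ is at most the left side of \eqref{lift}. Therefore
\[
\frac1K\,\E\|\Delta\|_\rF^2\le C\Big(\frac{\tau\sqrt\epsilon}{\theta}+\frac{e^{-\tau^2/256}}{\theta^2}\Big).
\]
Choose $\tau=16\sqrt L$ and use $e^{-L}\le\min\{1,\epsilon\theta^2\}\le\theta\sqrt\epsilon$.
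\end{proof}

If $\theta^2=a\,\epsilon\log(e/\epsilon)$ with $a\ge1$, then $L\le2\log(e/\epsilon)$ and $\psi(\theta)\le\sqrt{2/a}$. Together with Theorem~\ref{lower}(b), this gives the threshold stated in the introduction.

An exponential condition on $n$ is necessary in Theorem~\ref{upper}. Let $K\to\infty$ with $s=\sqrt K$ and $\log n=o(K)$, so that $\epsilon/\epsilon_n\to0$. At $\theta^2=c_1/\epsilon_n$ we have $\psi(\theta)=o(\epsilon_n)$, whereas $R(\theta)\ge c\epsilon_n$ by \eqref{hard}. In this regime no estimator attains $\psi$.

\subsection{Excess Error}

We return to arbitrary $n\ge K^8$ and bound $\E\sup_{Y\in\mathcal Y}\langle G,Y\rangle$ in two ways. The first accounts for the term $s^2/K$ in \eqref{epsn}.

\begin{lemma}\label{maurey}
$\E\sup_{Y\in\mathcal Y}\langle G,Y\rangle\le Cs\sqrt{nK\log K}$.
\end{lemma}

\begin{proof}
The last column of $Y$ is fixed, so it suffices to treat $\langle G,U\rangle$ with $G\in\R^{n\times K}$. Let $u_i$ be the rows of $U$ and let $X=UU^\top$. The entrywise negative part of $X$ has entries at most $s/n$, hence norm at most $s$. So the matrix $(|X_{ij}|)$ has norm at most $1+2s\le3s$.

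Draw $m=K^2$ independent vectors $\xi_l$, equal to $u_j/|u_j|$ with probability $|u_j|^2/K$. Set
\[
\widehat\Sigma=\frac Km\sum_l\xi_l\xi_l^\top,\qquad a_i=\frac Km\sum_l|\langle u_i,\xi_l\rangle| .
\]
Then $\E\|\widehat\Sigma-I\|_\rF^2\le1$. Also $\E a_i=\sum_j|X_{ij}||u_j|$ and $\sum_i\operatorname{Var}a_i\le1$, so $\E|a|^2\le10s^2K$. Some outcome therefore has $\|\widehat\Sigma-I\|_\rF\le2$ and $|a|\le7s\sqrt K$.

Row $i$ of $U\widehat\Sigma$ is a combination of the $\xi_l$ whose coefficients have $\ell_1$ norm $a_i$. Keep the coefficients, and move each $\xi_l$ to a fixed $K^{-1/2}$-net of the sphere. This changes the matrix by at most $7s$. Hence
\[
\langle G,U\rangle\le9s\|G\|_\rF+7s\sqrt K\,\max_{(\xi_l)}\Big(\sum_i\max_l\langle g_i,\xi_l\rangle^2\Big)^{1/2},
\]
where the outer maximum is over at most $(1+2\sqrt K)^{K^3}\le e^n$ tuples. Each function in this maximum is $1$-Lipschitz and has mean at most $C\sqrt{n\log K}$. Apply G3.
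\end{proof}

For the second bound, we add up the constraints $\langle y_i,y_j\rangle\ge0$ with weights that favor pairs whose noise vectors are negatively correlated. Put
\[
\eta=\tfrac15\min\big\{1,\sqrt{(\log n)/d}\big\}.
\]

\begin{lemma}\label{kernel}
There is a symmetric matrix $\Omega=\Omega(G)$ with zero diagonal such that
\begin{equation}\label{weights}
1-\eta\langle g_i,g_j\rangle+n\Omega_{ij}\ge0\qquad(i\ne j),
\end{equation}
$\E\|\Omega\|\le\eta^2+Cn^{-1/8}$, and $\E\,\Omega^2\preceq Cn^{-3/4}I$.
\end{lemma}

\begin{proof}
Let $\varphi(x,y)$ be the density of a pair of standard Gaussian vectors in $\R^d$ with cross-covariance $-\eta I$, relative to an independent pair. By Mehler's formula, its integral operator on Gaussian $L^2$ multiplies Hermite polynomials of degree $k$ by $(-\eta)^k$. So the kernel
\[
\chi(x,y)=\varphi(x,y)-1+\eta\langle x,y\rangle
\]
has mean zero in each variable and operator norm $\eta^2$. Set $\Omega_{ij}=\chi(g_i,g_j)/n$ for $i\ne j$. Then \eqref{weights} says that $\varphi\ge0$.

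A Gaussian integral gives
\[
\E\varphi(g_1,g_2)^4=\big[(1-\eta^2)^3(1-9\eta^2)\big]^{-d/2}\le e^{12\eta^2d}\le\sqrt n .
\]
Since $\eta^4\E\langle g_1,g_2\rangle^4=3\eta^4d(d+2)\le C\log^2n$, we get $\nu:=\E\chi(g_1,g_2)^4\le C\sqrt n$. The mean-zero property makes $\E\,\Omega^2$ diagonal, with entries at most $\sqrt\nu/n$. This proves the last claim.

Let $\Phi_i=\chi(g_i,\cdot)\in L^2$ and $Q_{ij}=\langle\Phi_i,\Phi_j\rangle/n$. Given $g_i$ and $g_j$, the variable $n^2(\Omega^2)_{ij}$ is a sum of $n-1$ or $n-2$ independent terms with mean $nQ_{ij}$. Each term has unconditional second moment at most $\nu$. Hence
\[
\E\|\Omega^2-Q\|_\rF^2\le(n+4)\nu/n^2 .
\]
The norm of $Q$ equals that of $n^{-1}\sum_i\Phi_i\otimes\Phi_i$. The mean of this operator has norm $\eta^4$, and its Hilbert--Schmidt variance is at most $\nu/n$. Thus $\E\|\Omega\|^2\le\eta^4+3\sqrt{\nu/n}$, which proves the remaining claim.
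\end{proof}

We apply these weights after splitting $Y$ into a matrix with few distinct rows and a residual.

\begin{lemma}\label{width}
$\E\sup_{Y\in\mathcal Y}\langle G,Y\rangle\le C\sqrt{nds(\log K)/\eta}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n^{1/4}\rfloor$ and $\tau=16\sqrt{\log d}$. We identify a partition of $[n]$ with the projection $\Pi$ that averages over its cells.

\emph{Step 1: grouping the rows.} We claim that each $Y\in\mathcal Y$ has a partition $\Pi_Y$ with at most $m$ cells such that
\[
\|Y-\Pi_YY\|_\rF^2\le t^2:=\min\Big\{2d,\ \frac{Csd\log K}{\log n}\Big\}.
\]
The bound $2d$ is automatic. Let $\mathcal C$ be a self-dual cone containing the rows $y_i$, take $v$ from Lemma~\ref{cone}, and put
\[
B=\{y\in\mathcal C:\langle v,y\rangle+|y|\le1\}.
\]
For $y\in B$ we have $\langle g,y\rangle\le\langle v,y\rangle+|y|\dist(v-g,\mathcal C)$, so $\E\sup_{y\in B}\langle g,y\rangle\le2$. By G2, at most $n^{1/16}$ balls of radius $C/\sqrt{\log n}$ cover $B$.

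Let $a_i=\langle v,y_i\rangle+|y_i|$. By \eqref{norms}, $|a|^2\le Csd\log K$. Round $a_i$ up to the nearest number $a_i'=2^j|a|/\sqrt n$ with integer $j\ge0$. Then $|a'|^2\le5|a|^2$, and the $a_i'$ take at most $2+\frac12\log_2n\le n^{3/16}$ values. Group the rows by the value of $a_i'$ and by a ball containing $y_i/a_i'\in B$. Rows in one cell lie within $Ca_i'/\sqrt{\log n}$ of a common point. Since cell means minimize squared error, the claim follows.

\emph{Step 2: the cell means.} The matrices $\Pi_YY$ are acute, satisfy \eqref{norms}, and have at most $m$ distinct rows. Lemma~\ref{rays} with $Y^*=0$ and $\kappa=\sqrt{n/d}$ gives
\[
\E\sup_{Y\in\mathcal Y}\langle G,\Pi_YY\rangle\le C\sqrt{nds\log K}.
\]

\emph{Step 3: the residual.} There are at most $m^n$ partitions. For each one, the supremum of $\langle G,Y-\Pi Y\rangle$ over $\{Y:\Pi_Y=\Pi\}$ is $t$-Lipschitz. By G3, we may fix $\Pi$ at a cost of $t\sqrt{2n\log m}\le C\sqrt{nds\log K}$. For fixed $\Pi$,
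\[
\E\sup_Y|\langle G,\Pi Y\rangle|\le\sqrt{2d}\;\E\|\Pi G\|_\rF\le d\sqrt{2m}\le C\sqrt{nd}.
\]
It remains to bound $\langle G,Y\rangle$ over the matrices with $\Pi_Y=\Pi$.

Multiply \eqref{weights} by $\langle y_i,y_j\rangle/n\ge0$ and sum over $i\ne j$. This gives
\[
\frac\eta n\|G^\top Y\|_\rF^2\le\frac{|Y^\top\one|^2}n+\frac\eta n\sum_i|g_i|^2|y_i|^2+\langle Y,\Omega Y\rangle .
\]
With $Z=Y-\Pi Y$, we have $\langle Y,\Omega Y\rangle=\langle Z,\Omega Z\rangle+\langle Y+Z,\Omega\Pi Y\rangle$. Hence, uniformly in these $Y$,
\[
\frac\eta n\|G^\top Y\|_\rF^2\le2s+\frac{2d}n\max_i|g_i|^2+t^2\|\Omega\|+4d\|\Omega\Pi\|_\rF .
\]
We have $\E\max_i|g_i|^2\le(n\E|g|^4)^{1/2}\le2d\sqrt n$. Lemma~\ref{kernel} gives
\[
t^2\,\E\|\Omega\|\le Cs\log K+Cdn^{-1/8},\qquad \E\|\Omega\Pi\|_\rF^2\le Cmn^{-3/4}\le Cn^{-1/2}.
\]
Since $n\ge K^8$, it follows that $\E\sup\|G^\top Y\|_\rF^2\le Cns(\log K)/\eta$. Finally, $\langle G,Y\rangle=\tr(G^\top Y)\le\sqrt d\,\|G^\top Y\|_\rF$.
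\end{proof}

The two bounds together nearly match Theorem~\ref{lower}(c).

\begin{theorem}\label{excess}
Assume \eqref{standing}, and let $\widehat X$ be a global solution of \eqref{bpma}. Then
\[
cK\sqrt{n\epsilon_n}\le\inf_{\widetilde X}\mathcal E(\widetilde X)\le\mathcal E(\widehat X)\le2\,\E\max_{X\in\mathcal F}\langle W,X\rangle\le CK\sqrt{n\epsilon_n\log K},
\]
where the infimum is over estimators with values in $\mathcal P_K$.
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{lower}(c). If $X_M$ is a nearest point to $M$ in $\mathcal F$, optimality of $\widehat X$ gives
\[
\|M-\widehat X\|_\rF^2-\|M-X_M\|_\rF^2=2\langle M,X_M-\widehat X\rangle\le2\langle W,\widehat X-X_M\rangle .
\]
Taking expectations proves the third inequality. The bound $\langle W,X\rangle\le K\|W\|$ proves the last one when $\epsilon_n=1$, which includes $s>K$. Otherwise, combine \eqref{lift} at $\kappa=0$ with Lemmas~\ref{maurey} and~\ref{width}, and use $1/\eta\le C\sqrt{1+K/\log n}$.
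\end{proof}

\section{Community Detection}

We finish by transferring the risk bounds to graphs. Fix $q\in(0,1)$, let $X^*\in\mathcal F$ satisfy $X^*\one=\one$, and let $A$ be symmetric with independent entries
\begin{equation}\label{graph}
A_{ij}\sim\mathrm{Bernoulli}\big(q+\theta\sqrt n\,X^*_{ij}\big)\quad(i\le j),\qquad \theta\sqrt n\,\beta\le\tfrac12\min\{q,1-q\}.
\end{equation}
If $X^*$ encodes a balanced partition, this is the stochastic block model with edge probabilities $q+\theta K/\sqrt n$ and $q$. The matrices of Lemma~\ref{feasible} give overlapping communities. We also consider the relaxed problem of~\cite{ZCS},
\begin{equation}\label{rbpma}
\min_{X\in\mathcal P_K}\ \|A-X\|_\rF^2+\lambda\sum_{ij}\dist^2(X_{ij},[\alpha,\beta]).
\end{equation}

\begin{corollary}
Assume \eqref{standing}. In the model \eqref{graph}, with parameter set $\{X\in\mathcal F:X\one=\one\}$, Theorem~\ref{lower}(a) and (b) hold with constants depending only on $q$. If $n\ge K^{2K}$, so does Theorem~\ref{upper}, both for global solutions of \eqref{bpma} and for global solutions of \eqref{rbpma} with $\lambda\ge3n^3\sqrt K$.
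\end{corollary}

\begin{proof}
Positive semidefiniteness gives $|X^*_{ij}|\le\beta$, so all edge probabilities lie in $[q/2,(1+q)/2]$. The divergence between two models is then at most $C_q\theta^2n\|X-X'\|_\rF^2$. The matrices in Lemma~\ref{packing} fix $\one$, so \eqref{fano} and the lower bounds carry over.

Let $N=A-\E A$, let $\widehat X$ solve either problem, and put $\Delta=\widehat X-X^*$. Since $\one^\top\Delta\one\le0$, comparison with $X^*$ gives
\[
\theta\sqrt n\,\|\Delta\|_\rF^2+\lambda\sum_{ij}\dist^2(\widehat X_{ij},[\alpha,\beta])\le2\langle N,\Delta\rangle\le2n\sqrt{2K},
\]
where the sum vanishes for \eqref{bpma}. Thus \eqref{basic} holds with $N$ in place of $W$. Moreover, $\widehat X$ has entries in $[\alpha-1/n,\beta+1/n]$, and passing to this interval at most doubles $s$.

A centered variable in $[-1,1]$ is dominated in convex order by a random sign, and hence by a centered Gaussian of variance $\pi/2$. By independence, $\E f(N)\le\E f(2W)$ for every convex $f$. After \eqref{basic}, the proof of Theorem~\ref{upper} uses the noise only through the expectations of $\|W\|^2$ and of the supremum on the left of \eqref{lift}. Both are convex functions of the noise, so that proof applies.
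\end{proof}

Three questions are not settled here: the exact order of $R(\theta)$ above the threshold when $-1/n<\alpha\le0$, its exact order when $n$ is subexponential in $K$, and the precise logarithmic factor in Theorem~\ref{excess}.

\end{document}
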